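\documentclass[a4paper,10pt,number]{elsarticle}
\usepackage[total={17cm,25.7cm}]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{notation}[theorem]{Notation}
\newdefinition{definition}[theorem]{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Block Formulae and the Non-Existence of Exact Combinatorial Expressions for the Ollivier Curvature in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Ollivier curvature of an edge is given by a linear programme. Kelly (2019) reduced this programme to a family of smaller ones, and inferred heuristically that no exact combinatorial expression for the curvature is valid in all graphs. We prove this in a strong form. Our expressions may nest arbitrary real functions, aggregates over vertices, connected components, distances, matrix inverses and eigenvalues. For any such expression we construct two regular bipartite graphs on whose edges it takes the same values with the same multiplicities, although one graph is Ricci-flat and nearly all edges of the other have curvature arbitrarily close to $-2$. In the worst case, therefore, no expression approximates the curvature of bipartite graphs better than a constant does. We then sharpen the reduction itself: Kelly's programmes split canonically into blocks, independent of the degrees and of the idleness, each of which is solved by comparing two numbers. Finally we treat graphs of girth $5$, and determine up to a constant factor how many nested variables an exact expression needs on graphs of given order and bounded treewidth.
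\end{abstract}
\end{frontmatter}

\section{Introduction}
The Ollivier curvature \cite{Ollivier} measures how much closer two vertices become, in the sense of optimal transport, when each takes one step of a random walk. It is widely used in discrete geometry and network analysis, and its sum over the edges of a regular graph serves as the action in a model of quantum gravity \cite{KTB}. Each value of the curvature is the optimum of a linear programme. For analytical work one would prefer a formula in terms of degrees, short cycles and similar data.

Such formulae exist in special cases. Jost and Liu \cite{JL} gave general bounds in terms of degrees and triangles, which are attained by trees and by complete graphs. Bhattacharya and Mukherjee \cite{BM} proposed formulae for bipartite graphs and for graphs of girth at least $5$, as sums over the connected components $R_k$ of the subgraph carrying the short cycles through the edge. Kelly \cite{Kelly} refuted these formulae. The main theorem of that paper (Theorem 9) recovers what is true in general: the curvature is obtained by solving two reduced linear programmes for each $R_k$. Kelly treated these explicitly when each $R_k$ contains at most two neighbours of the edge. Since $R_k$ is otherwise arbitrary, Kelly suggested that no general combinatorial expression exists, and noted that the claim awaits a definition of such an expression.

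Later work has simplified the optimisation without removing it. For equal degrees it is an assignment problem \cite{DGM,Hehl}. Mijailovic and Petrache \cite{MP} write the Lin--Lu--Yau curvature in terms of a weighted fractional matching, which they reduce to counting under structural hypotheses. The strongest general reduction known to us is that of Micaletto \cite{Micaletto}, who obtains the curvature from a single minimum cut, and hence as a maximum over pairs of vertex sets. On the negative side, Micaletto encodes bipartite matching in the curvature of one edge, which excludes formulae computable in linear time unless matching is computable in linear time. Micaletto and Nigrelli \cite{MN} find the limits of methods that read only part of the neighbourhood of the edge. Neither result excludes a formula that reads the whole graph.

In section \ref{sec:limits} we prove Kelly's claim unconditionally, for a class of expressions that includes sums over components as well as spectral and other linear-algebraic quantities. Theorem \ref{thm:main} shows that no such expression can always tell a Ricci-flat regular bipartite graph from one in which almost every edge has curvature almost $-2$. As the curvature of a bipartite graph lies in $[-2,0]$, this gap is the largest possible. It applies to the mean curvature as well as to single edges.

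In section \ref{sec:blocks} we refine Kelly's decomposition until every programme in it is trivial. Theorem \ref{thm:blocks} gives, for every edge of every graph, a formula of the shape proposed by Bhattacharya and Mukherjee, with canonical blocks in place of components. Whereas a minimum cut solves the problem for one choice of masses, the same blocks serve for all degrees and all values of the idleness. We make no claim of a faster algorithm for a single edge. The two theorems are complementary: the curvature is explicit once the blocks are known, and no expression can find the blocks.

We use the following notation, mostly that of Ref. \cite{Kelly}.
\begin{notation}
Graphs are finite and simple, $\rho$ is the graph distance, $N(u)$ is the set of neighbours of $u$, $d_u:=|N(u)|$ and $m_u:=1/d_u$. Let $uv$ be an edge of $G$.
\begin{enumerate}
\item $N^v(u):=N(u)\setminus\{v\}$, $\triangle(uv):=N(u)\cap N(v)$ and $\triangle_{uv}:=|\triangle(uv)|$.
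\item $R$ is the set of vertices other than $u,v$ that lie on a cycle of length at most $5$ through $uv$. The $R_k$ are the components of the subgraph induced by $R$.
\item The \emph{profit} of $x:V(G)\to\R$ is $W_{uv}(x):=m_u\sum_{a\in N(u)}x(a)-m_v\sum_{b\in N(v)}x(b)$. Its maximum over $1$-Lipschitz maps is the Wasserstein distance $W(u,v)$, and the curvature is $\kappa(u,v):=1-W(u,v)$. We call $G$ \emph{Ricci-flat} if $\kappa=0$ on every edge.
\item The curvature $\kappa_p$ with idleness $p\in[0,1]$ is defined in the same way from the profit $p(x(u)-x(v))+(1-p)W_{uv}(x)$. The Lin--Lu--Yau curvature \cite{LLY} is $\kappa_{LLY}:=\lim_{p\to1}\kappa_p/(1-p)$.
\item A \emph{bigraph} $H$ is a bipartite graph with designated left and right sides, and $\nu(H)$ is its matching number. The \emph{product} of bigraphs has the tuples of left vertices on the left and the tuples of right vertices on the right. Two tuples are adjacent if they are adjacent in every coordinate. $H^q$ is the product of $q$ copies of $H$.
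\end{enumerate}
We write $\lor$ for the maximum, $\land$ for the minimum, $[\alpha]_+:=\alpha\lor0$, and $\ind(\cdot)$ for an indicator.
\end{notation}

\section{Combinatorial Expressions and their Limitations}\label{sec:limits}
An impossibility theorem calls for a generous definition. Ours combines logic with aggregates \cite{HLNW} and the walk refinement of Lichter, Ponomarenko and Schweitzer \cite{LPS}.

\begin{definition}\label{def:expr}
An \emph{expression} returns a real number for each graph $G$ and each assignment of vertices to its free variables. Expressions and their \emph{widths} are generated by finitely many uses of the following rules.
\begin{itemize}
\item[(E1)] The \emph{atoms} $\ind(x=y)$ and $\ind(x\sim y)$ have width $0$. For bigraphs, so do the atoms $\ind(x\text{ is left})$ and $\ind(x\text{ is right})$.
\item[(E2)] Constants have width $0$. Any real function of finitely many expressions is an expression, whose width is the largest of their widths.
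\item[(E3)] If $e$ has width $w$, then any real function of the multiset of values of $e$, as one variable $z$ ranges over $V(G)$, is an expression of width $w+1$ in which $z$ is bound.
\item[(E4)] Let $e$ have width $w$ and let $\mathbf z,\mathbf z'$ be disjoint $k$-tuples of variables. With its other variables fixed, $e$ is a matrix $M(\mathbf z,\mathbf z')$ indexed by $V(G)^k$. For $\mathbf x,\mathbf y\in V(G)^k$ define a function on nonempty finite real sequences by
\[
n_{\mathbf{xy}}(r_1,\dots,r_\ell):=\#\{(\mathbf z_0,\dots,\mathbf z_\ell):\mathbf z_0=\mathbf x,\ \mathbf z_\ell=\mathbf y,\ M(\mathbf z_{i-1},\mathbf z_i)=r_i\text{ for all }i\}.
\]
Any real function of $n_{\mathbf{xy}}$ is an expression of width $w+2k$, in which $\mathbf z,\mathbf z'$ are bound and $\mathbf x,\mathbf y$ are free.
\end{itemize}
\end{definition}

The functions used need not be continuous or computable, and the width of a formula is at most the number of bound variables written in it. Rule (E3) gives sums, products and maxima over vertices, and so all counts of fixed subgraphs. Rule (E4) gives distances and components in any graph defined by an expression. A sum over components is a sum over vertices weighted by the reciprocal of the component size.

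The function $n_{\mathbf{xy}}$ also determines $(M^\ell)_{\mathbf{xy}}$ for all $\ell$, and it can be coded injectively by one real number. We thus obtain the traces of all powers of $M$, its characteristic polynomial, and any polynomial in $M$ whose coefficients depend on the characteristic polynomial. This covers eigenvalues, determinants, inverses, heat kernels and, through $M^TM$, real ranks and pseudoinverses. In particular the Jost--Liu bounds, the Bhattacharya--Mukherjee formulae, Kelly's formula for small components and effective resistances are all expressions. What the definition omits is optimisation over arbitrary vertex sets and unbounded recursion, either of which would allow one simply to restate or run the linear programme.

We first reduce expressions to counting. A \emph{pattern} is a product of atoms summed over some of its variables. It has \emph{breadth} at most $w$ if there is a sequence of \emph{bags} $Z_1,\dots,Z_m$, each a set of at most $w$ bound variables, such that every bound variable occurs in a nonempty interval of bags and the bound variables of each atom lie in a common bag. Two graphs, or two bigraphs, are \emph{$w$-equivalent} if they agree on all patterns of breadth at most $w$ without free variables. This is a form of homomorphism indistinguishability over graphs of bounded pathwidth \cite{GRS}. The next proof uses the interpolation method of Dvo\v r\'ak \cite{Dvorak}.

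\begin{lemma}\label{lem:patterns}
Fix two graphs or two bigraphs.
\begin{enumerate}
\item Every expression of width at most $w$ coincides, on both of them, with one and the same finite linear combination of patterns of breadth at most $w$, having no further free variables.
\item If they are $(w+2)$-equivalent, there is a bijection between their oriented edges that preserves the value of every expression $e(u,v)$ of width at most $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a given finite set of free variables, regard patterns as functions on the finite set of assignments in either graph, and let $\mathcal A_w$ be the span of those of breadth at most $w$. It contains the constants. It is closed under products, since we may make the bound variables of two patterns disjoint and concatenate their bags. By polynomial interpolation, any function of finitely many members of $\mathcal A_w$ is in $\mathcal A_w$. This deals with (E1) and (E2), and shows that $\ind(e=r)\in\mathcal A_w$ whenever $e\in\mathcal A_w$ and $r\in\R$.

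In (E3) the multiset is determined by finitely many multiplicities $\sum_z\ind(e=r)$. These lie in $\mathcal A_{w+1}$, as we see by adding $z$ to every bag. In (E4),
\[
n_{\mathbf{xy}}(r_1,\dots,r_\ell)=\sum_{\mathbf z_1,\dots,\mathbf z_{\ell-1}}\prod_{i=1}^{\ell}\ind\big(M(\mathbf z_{i-1},\mathbf z_i)=r_i\big).
\]
Expand each factor into patterns, concatenate their bags in the order of $i$, and add the summed variables among $\mathbf z_{i-1},\mathbf z_i$ to every bag of the $i$th factor. This shows that the count lies in $\mathcal A_{w+2k}$, however large $\ell$ is. Only finitely many functions $n_{\mathbf{xy}}$ occur in the two graphs, so finitely many of these counts determine $n_{\mathbf{xy}}$.

(ii) Call two oriented edges, from either graph, alike if all expressions of width at most $w$ agree on them. Finitely many expressions separate the classes, so on these graphs the indicator of each class is an expression of width at most $w$. Its sum over $u$ and $v$ has width at most $w+2$. By (i), each class has equally many members in the two graphs.
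\end{proof}

We need some operations that preserve equivalence. A \emph{$k$-dimensional recipe} $F$ builds a graph $F(H)$ from a bigraph $H$. The vertex set is a disjoint union of a fixed number of parts. Each part is a set of $j$-tuples of vertices of $H$, for some $0\le j\le k$; a part with $j=0$ is a single new vertex. Membership of each part, and adjacency for each pair of parts, are given by fixed expressions of width $0$. If $F(H)$ is to be a bigraph, each part is assigned to a side.

\begin{lemma}\label{lem:closure}
Let $H_0,H_1$ be bigraphs.
\begin{enumerate}
\item If they are $w$-equivalent, then so are $H_0^q$ and $H_1^q$.
\item If they are $kw$-equivalent and $F$ is a $k$-dimensional recipe, then $F(H_0)$ and $F(H_1)$ are $w$-equivalent. Patterns of breadth at most $w$ with free variables also agree, when these variables are assigned to parts with $j=0$.
\end{enumerate}
\end{lemma}
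\begin{proof}
(i) Split a pattern according to the side of each variable. The value of each resulting pattern on $H^q$ is the $q$th power of its value on $H$.

(ii) Split a pattern according to the part of each variable, and replace each variable by the corresponding tuple. The summand becomes a product of expressions of width $0$, each involving only tuples from one bag. Each of these is a polynomial in atoms. Expanding gives a fixed linear combination of patterns on $H$ of breadth at most $kw$, without free variables.
\end{proof}

Let $\mathcal T_h$ be the complete ternary tree of height $h$, whose nodes are the words over $\{1,2,3\}$ of length at most $h$. The following is a version of a classical fact about searching trees \cite{Parsons}.

\begin{lemma}\label{lem:evade}
Let $S_1,\dots,S_m$ be sets of at most $h$ nodes of $\mathcal T_h$. There are leaves $\lambda_j\notin S_j$ such that the path from $\lambda_j$ to $\lambda_{j+1}$ avoids $S_j\cap S_{j+1}$ for each $j<m$.
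\end{lemma}
\begin{proof}
The case $h=0$ is trivial. For $h\ge1$, call $j$ critical if $S_j$ consists of $h$ nodes in one of the three subtrees below the root. Cut $\{1,\dots,m\}$ at the critical indices into intervals, with consecutive intervals sharing their critical endpoint. An interval has at most two critical indices. Hence one of the three subtrees contains at most $h-1$ nodes of $S_j$ for every $j$ in the interval, and induction supplies suitable leaves in that subtree.

At an index $j$ shared by two intervals we now have two candidates for $\lambda_j$. Both lie outside the subtree containing $S_j$, so the path between them avoids $S_j$, and we may keep either one.
\end{proof}

The next lemma is the heart of the argument. It uses parity gadgets of the kind introduced by Cai, F\"urer and Immerman \cite{CFI}; for the link between such gadgets, search games and pathwidth, see \cite{NS}. The essential feature here is that each gadget reads its three coordinates with multiplicities $4$, $2$ and $1$. This makes the hidden parity decide whether a perfect matching exists. Geometric weights play a related role in the simulation of circuits by flows \cite{GSS}.

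\begin{lemma}\label{lem:pair}
Let $h\ge1$ and $n:=(7^{h+1}-1)/3$. There are $h$-equivalent bigraphs $H_0,H_1$, with $n$ vertices on each side and maximum degree at most $8$, such that $H_1$ has a perfect matching while $H_0$ has a set $S$ of $n/2$ left vertices with exactly $n/2-1$ neighbours.
\end{lemma}
\begin{proof}
Let $\Sigma:=\F_2^3\setminus\{0\}$, and let $\iota(\sigma)\in\{1,2,3\}$ be the index of the first nonzero coordinate of $\sigma\in\Sigma$. Below, $s$ ranges over the $n/2$ words over $\Sigma$ of length at most $h$. Applying $\iota$ letter by letter gives a node $\iota(s)$ of $\mathcal T_h$.

For $\beta\in\F_2$, the left vertices of $H_\beta$ are the $x(s,\gamma)$ with $\gamma\in\F_2$. The right vertices are $y_*$ and the $y(s,c)$, where $c\in\F_2^3$ if $|s|<h$ and $c=0$ if $|s|=h$. The edges are
\begin{equation}\label{eq:edges}
y_*\sim x(\emptyset,\beta),\qquad y(s,c)\sim x(s,c_1+c_2+c_3),\qquad y(s,c)\sim x(s\sigma,c_{\iota(\sigma)}),
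\end{equation}
the last for $|s|<h$ and $\sigma\in\Sigma$. Right degrees are at most $1+7$ and left degrees at most $4+4$. The edges
\[
y_*\,x(\emptyset,1),\qquad y(s,0)\,x(s,0),\qquad y(s,\sigma)\,x(s\sigma,1)
\]
form a perfect matching of $H_1$; in particular both sides have size $n$. In $H_0$ let $S$ consist of all $x(s,1)$. Its neighbours are exactly the $y(s,\sigma)$ with $|s|<h$ and $\sigma\in\Sigma$. These correspond to the $n/2-1$ nonempty words $s\sigma$.

It remains to prove equivalence. Give $x(s,\gamma)$ and $y(s,c)$ the \emph{position} $\iota(s)$, and place $y_*$ at the root. For a leaf $\lambda$ of $\mathcal T_h$, define a permutation $f_\lambda$ of the common vertex set as follows. If $\iota(s)$ is a prefix of $\lambda$, send $x(s,\gamma)$ to $x(s,\gamma+1)$. If in addition $|s|<h$, flip in each $y(s,c)$ the coordinate of $c$ named by the next letter of $\lambda$. Fix all other vertices. Then $f_\lambda$ preserves sides and positions, and has two further properties.
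\begin{itemize}
\item[(a)] As a map $H_0\to H_1$, it preserves adjacency and non-adjacency among vertices whose position is not $\lambda$. For the first rule in \eqref{eq:edges}, both $\beta$ and $\gamma$ change. For the second, $\gamma$ and $c_1+c_2+c_3$ change together unless $\iota(s)=\lambda$. For the third, $c_{\iota(\sigma)}$ changes exactly when $\iota(s\sigma)$ is a prefix of $\lambda$.
\item[(b)] $f_\lambda$ and $f_\mu$ agree at every position off the path from $\lambda$ to $\mu$. Such a position is either a prefix of neither leaf, or a prefix of both with the same next letter.
\end{itemize}

Take a pattern without free variables, with bags $Z_1,\dots,Z_m$ of size at most $h$. It suffices to compare the partial sums in which each variable has a prescribed position. Let $S_j$ be the set of positions of the variables in $Z_j$, and choose leaves $\lambda_j$ by lemma \ref{lem:evade}. Transform an assignment by applying $f_{\lambda_j}$ to the value of each variable in $Z_j$. The bags containing a variable form an interval, so by (b) this does not depend on the choice of $j$. It is therefore a bijection of assignments with the prescribed positions. The variables of any atom lie in one bag $Z_j$, so they are moved by the same permutation and none has position $\lambda_j$. By (a), the value of the atom in $H_0$ equals its new value in $H_1$. The partial sums are therefore equal.
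\end{proof}

We now pass from matchings to curvature. For an edge $uv$ of a $d$-regular bipartite graph, let $\Lambda_{uv}$ be the bigraph induced between $N(u)$ and $N(v)$. All distances between these sets are $1$ or $3$. By Kantorovich duality and Birkhoff's theorem, $d\,W(u,v)$ is the least total length of a bijection between them (cf. \cite{Hehl}). Thus
\begin{equation}\label{eq:regular}
\kappa(u,v)=-2+2\nu(\Lambda_{uv})/d .
\end{equation}
Placing a given bigraph in the neighbourhood of one edge is easy \cite{DGM,Micaletto}. The next lemma does so while controlling every other edge.

\begin{lemma}\label{lem:flat}
There is a $1$-dimensional recipe $F$ such that, for the bigraphs of lemma \ref{lem:pair}, $F(H_0)$ and $F(H_1)$ are connected regular bigraphs of degree $d:=5n$ with the following properties.
\begin{enumerate}
\item For every edge $uv$ of $F(H_1)$, the bigraph $\Lambda_{uv}$ has a perfect matching.
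\item For at least one tenth of the edges $uv$ of $F(H_0)$, the bigraph $\Lambda_{uv}$ has a set of $d/2$ left vertices with exactly $d/2-1$ neighbours.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ have sides $X$ and $Y$. Let $A,A'$ be copies of $X\times\{0,1,2\}$ and let $B,B'$ be copies of $Y\times\{0,1,2\}$. Let $V$ consist of two further copies of $X$, and $U$ of two further copies of $Y$. The left side of $F(H)$ is $V\cup A\cup A'$ and the right side is $U\cup B\cup B'$. Call $(x,i)\in A\cup A'$ and $(y,j)\in B\cup B'$ \emph{linked} if $i=j=0$ and $x\sim y$ in $H$. The edges of $F(H)$ are:
\begin{itemize}
\item all pairs in $V\times U$, in $A\times U$ and in $V\times B$;
\item the linked pairs in $A\times B$;
\item the unlinked pairs in $A\times B'$ and in $A'\times B$;
\item the pairs in $A'\times B'$ that are linked or have $i\ne j$.
\end{itemize}
A vertex $z\in A\cup A'$ is linked to the same number $k_z\le8$ of vertices in $B$ and in $B'$; define $k_z$ likewise on $B\cup B'$. A vertex $a\in A$ has $2n$, $k_a$ and $3n-k_a$ neighbours in $U$, $B$ and $B'$ respectively. A vertex $a'\in A'$ has $3n-k_{a'}$ neighbours in $B$ and $2n+k_{a'}$ in $B'$. A vertex of $V$ has neighbourhood $U\cup B$. The construction is symmetric in the two sides, so $F(H)$ is $5n$-regular. It is connected, since $A\cup U\cup V\cup B$ is connected and every other vertex has a neighbour there.

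For (ii), note that $4n^2$ of the $40n^2$ edges join some $u\in U$ to some $v\in V$. For these, $N(u)=V\cup A$ and $N(v)=U\cup B$. The subset $(S\times\{0\})\cup(X\times\{1,2\})$ of $A$ has size $d/2$. Its neighbourhood in $N(v)$ is $U\cup(N_{H_0}(S)\times\{0\})$, of size $d/2-1$.

For (i) we use $n\ge16$ and the following observation.

$(*)$ \emph{Let $P\subseteq A\cup A'$ and $Q\subseteq B\cup B'$ with $|P|=|Q|\ge2n$. If one of $P\cap A$ and $Q\cap B$ is empty, or both have at most $8$ elements, then $P$ can be perfectly matched to $Q$.}

Indeed, a vertex of $A'$ has exactly $n$ non-neighbours in $B\cup B'$, and a vertex of $P\cap A$ has at most $8+8\le n$ non-neighbours in $Q$. The same holds on the other side. So every vertex is adjacent to at least half of the opposite set, which implies Hall's condition.

By symmetry there are five kinds of edge. Lower-case letters denote vertices of the corresponding sets.
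\begin{enumerate}
\item[$uv$:] Use the perfect matching of $H_1$ between $A$ and $B$. Match the other $2n$ vertices of $A$ to $U$, and the other $2n$ vertices of $B$ to $V$.
\item[$ua$:] Match the $k_a$ vertices of $N(a)\cap B$ into $V$. Match $U$ to the rest of $V$ and to $k_a$ vertices of $A$. There remain $3n-k_a$ vertices in each of $A$ and $B'$, and $(*)$ applies.
\item[$ab$:] Match $U$ to $V$, and apply $(*)$ to the remaining $3n$ vertices on each side.
\item[$ab'$:] Match $U$ to $2n$ of the $3n-k_{b'}$ vertices of $N(b')\cap A$. Match the at most $8$ vertices of $N(a)\cap B$ greedily into $N(b')\cap A'$, where each has at least $2n-8$ neighbours. The remaining $3n-k_a$ vertices of $N(a)$ lie in $B'$, and $(*)$ applies.
\item[$a'b'$:] At least $n-k_{a'}-k_{b'}\ge0$ edges of the perfect matching of $H_1$ join $N(b')\cap A$ to $N(a')\cap B$. Use exactly this many. By $(*)$, the remaining $2n+k_{a'}$ vertices of $N(b')\cap A$ can be matched to $N(a')\cap B'$, and the remaining $2n+k_{b'}$ vertices of $N(a')\cap B$ to $N(b')\cap A'$.
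\end{enumerate}
\end{proof}

Products turn a deficiency of one vertex into an almost total deficiency. We use Hoeffding's inequality \cite{Hoeffding}: a binomial variable with $r$ trials deviates from its mean by at least $\delta r$, in a given direction, with probability at most $e^{-2\delta^2r}$.

\begin{lemma}\label{lem:amplify}
Let $\Lambda$ be a product of $q$ bigraphs, each with $d$ vertices on either side. Suppose that $r$ of the factors have a set of $d/2$ left vertices with $d/2-1$ neighbours. Then $\nu(\Lambda)\le2e^{-r/(2d^2)}d^q$.
\end{lemma}
\begin{proof}
Consider only these $r$ coordinates. The score of a left tuple is the number of them lying in the given sets. The score of a right tuple is the number lying in the neighbourhoods of those sets. Along any edge the right score is at least the left score. Put $\theta:=r(\frac12-\frac1{2d})$. The left tuples of score at most $\theta$ and the right tuples of score at least $\theta$ then cover all edges. The scores of uniformly random tuples are binomial, with means $\theta+r/(2d)$ on the left and $\theta-r/(2d)$ on the right. Each part of the cover therefore has at most $e^{-r/(2d^2)}d^q$ elements.
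\end{proof}

\begin{theorem}\label{thm:main}
For every integer $w\ge0$ and every $\eps\in(0,1)$ there are connected regular bipartite graphs $G_0,G_1$, of the same order and degree, such that:
\begin{enumerate}
\item some bijection between their oriented edges preserves the value of every expression $e(u,v)$ of width at most $w$;
\item $G_1$ is Ricci-flat;
\item $\kappa\le-2+\eps$ on at least a proportion $1-\eps$ of the edges of $G_0$.
\end{enumerate}
If in place of (iii) we ask only that $\kappa<0$ on at least one tenth of the edges, the degree may be taken below $7^{w+4}$.
\end{theorem}
\begin{proof}
Take $h=w+2$ in lemma \ref{lem:pair}, let $d=5n$, and put $G_\beta:=F(H_\beta)^q$. These graphs are $d^q$-regular. They are connected, because any two left vertices of $F(H_\beta)$ are joined by walks of every sufficiently large even length. They are $(w+2)$-equivalent by lemma \ref{lem:closure}, so lemma \ref{lem:patterns} gives (i).

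An edge of $G_\beta$ is a $q$-tuple of edges of $F(H_\beta)$, and its bigraph $\Lambda$ is the product of theirs. A product of perfect matchings is a perfect matching, so (ii) follows from lemma \ref{lem:flat} and \eqref{eq:regular}.

For a uniformly random edge of $G_0$, let $r$ be the number of coordinates having the property in lemma \ref{lem:flat}(ii). This is binomial with mean at least $q/10$, so $r\ge q/20$ with probability at least $1-e^{-q/200}$. In that event lemma \ref{lem:amplify} and \eqref{eq:regular} give
\[
\kappa\le-2+4e^{-q/(40d^2)} .
\]
Any $q\ge40d^2\ln(4/\eps)$ now gives (iii). For the last statement take $q=1$.
\end{proof}

\begin{corollary}\label{cor:approx}
Let $e$ be an expression and let $\eps>0$.
\begin{enumerate}
\item In some connected regular bipartite graph, the mean of $|e(u,v)-\kappa(u,v)|$ over the oriented edges exceeds $1-\eps$.
\item If $e$ has no free variables, then on connected regular bipartite graphs it neither approximates the mean curvature to within $1-\eps$ nor decides Ricci-flatness.
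\item If $e=\kappa$ on all regular bipartite graphs of degree at most $D$, then its width exceeds $\log_7D-4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply the theorem with a small parameter $\eta$ in place of $\eps$. The expression has the same mean on $G_0$ and $G_1$, while their mean curvatures differ by at least $(1-\eta)(2-\eta)$. This gives (i) and (ii). Part (iii) follows from the last statement of the theorem.
\end{proof}

The constant $1$ is optimal, because the constant expression $-1$ has error at most $1$ on every edge of every bipartite graph. It is also necessary that the number of nested operations be bounded: bipartite matching is definable in fixed-point logic with counting \cite{BGS}.

\section{Block Formulae for Ollivier Curvature Evaluation}\label{sec:blocks}
By theorem \ref{thm:main}, a correct general formula must use something finer than components. We now identify it. For $\alpha\in\{-1,0,1\}$, let $W_\alpha$ be the largest profit of a $1$-Lipschitz map with $x(u)=0$ and $x(v)=\alpha$. The Lipschitz constraints are totally unimodular, so all our programmes have integral optima \cite{BM,Kelly}. Hence, as in Ref. \cite{Bourne},
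\begin{equation}\label{eq:idle}
\kappa_p(u,v)=1-\max_{\alpha\in\{-1,0,1\}}\big((1-p)W_\alpha-p\alpha\big),\qquad \kappa_{LLY}(u,v)=1-W_{-1}.
\end{equation}

\begin{notation}
Let $t(a):=\ind(a\in\triangle(uv))$. For $a\in N^v(u)$ and $b\in N^u(v)$ put
\[
g_1(a,b):=1-\rho(a,b),\qquad g_0(a,b):=2-\rho(a,b),\qquad g_{-1}(a,b):=3-\rho(a,b)-t(a)-t(b).
\]
Each of these is at most $2$. The bigraph $\Gamma_\alpha$ has left vertices $(a,i)$ and right vertices $(b,j)$, with $i,j\in\{1,2\}$. They are adjacent when $i+j=g_\alpha(a,b)+1$, and isolated vertices are discarded. Finally, $\tau(\Gamma)$ is the least weight of a vertex cover of a bigraph $\Gamma$, where left vertices weigh $m_u$ and right vertices weigh $m_v$.
\end{notation}

Two lemmas are needed. The first is a variant of Micaletto's reduction \cite{Micaletto}. It uses the unfolding of Kao, Lam, Sung and Ting \cite{KLST}, and $g_{-1}$ is the saving of Ref. \cite{MP}. We keep common neighbours on both sides instead of cancelling their mass, so that the weights are constant on each side.

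\begin{lemma}\label{lem:cover}
$W_\alpha=c_\alpha-\tau(\Gamma_\alpha)$, where $c_1=1$, $c_0=2-m_u-m_v$ and $c_{-1}=3-(2+\triangle_{uv})(m_u+m_v)$.
\end{lemma}
\begin{proof}
Every admissible map lies between
\[
x^-(z):=(-\rho(z,u))\lor(\alpha-\rho(z,v))\qquad\text{and}\qquad x^+(z):=\rho(z,u)\land(\alpha+\rho(z,v)).
\]
Let $a$ range over $N^v(u)$ and $b$ over $N^u(v)$. For $\alpha=1,0,-1$ respectively, we have $x^+(a)=1,\,1,\,1-t(a)$ and $x^-(b)=0,\,-1,\,-2+t(b)$. It follows that
\[
g_\alpha(a,b)=x^+(a)-x^-(b)-\rho(a,b),\qquad c_\alpha=m_u\alpha+m_u\sum_ax^+(a)-m_v\sum_bx^-(b).
\]
Call nonnegative integers $(\xi_a,\zeta_b)$ feasible if $\xi_a+\zeta_b\ge g_\alpha(a,b)$ for all $a,b$, and let their cost be $m_u\sum\xi_a+m_v\sum\zeta_b$. An integral admissible $x$ gives the feasible choice $\xi_a=x^+(a)-x(a)$, $\zeta_b=x(b)-x^-(b)$, of cost $c_\alpha-W_{uv}(x)$. Conversely, given a feasible choice, put
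\begin{equation}\label{eq:potential}
x(z):=x^+(z)\land\min_b\big(x^-(b)+\zeta_b+\rho(z,b)\big).
\end{equation}
This map is $1$-Lipschitz, with $x(u)=0$ and $x(v)=\alpha$. It satisfies $x(b)\le x^-(b)+\zeta_b$ and, by feasibility, $x(a)\ge x^+(a)-\xi_a$. Its profit is thus at least $c_\alpha$ minus the cost. So $c_\alpha-W_\alpha$ is the least cost.

A feasible choice gives the vertex cover $\{(a,i):i\le\xi_a\}\cup\{(b,j):j\le\zeta_b\}$, since an uncovered edge would force $\xi_a+\zeta_b\le i+j-2<g_\alpha(a,b)$. Conversely, given a cover, let $\xi_a$ and $\zeta_b$ count its left copies of $a$ and right copies of $b$. These copies span $[g_\alpha(a,b)]_+$ disjoint edges of $\Gamma_\alpha$, so the choice is feasible. Hence the least cost is $\tau(\Gamma_\alpha)$.
\end{proof}

The second lemma is an instance of the principal partition of a submodular function \cite{Fujishige}; we include the short proof. Let $\Gamma$ be a bigraph without isolated vertices. Let $r_1$ be the least value of $|N(S)|/|S|$ over nonempty left sets $S$. The function $|N(S)|-r_1|S|$ is submodular and nonnegative, so its zeros are closed under union. Let $X_1$ be the largest zero and put $Y_1:=N(X_1)$. Deleting $X_1\cup Y_1$ creates no isolated vertices: on the left by minimality of $r_1$, and on the right by definition of $Y_1$. Repeating the step partitions $\Gamma$ into \emph{layers} $(X_1,Y_1),\dots,(X_L,Y_L)$. Their ratios $r_l=|Y_l|/|X_l|$ strictly increase, by maximality of each $X_l$. The \emph{blocks} of $\Gamma$ are the connected components of the layers. No weights enter this definition.

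\begin{lemma}\label{lem:blocks}
For all positive weights $m_u,m_v$,
\[
\tau(\Gamma)=\sum_{\text{blocks }(X,Y)}(m_u|X|)\land(m_v|Y|)=\sum_{l=1}^L(m_u|X_l|)\land(m_v|Y_l|).
\]
An optimal cover takes the lighter side of each block, and the right side in case of a tie.
\end{lemma}
\begin{proof}
By construction $|N(S)\cap Y_l|\ge r_l|S|$ for $S\subseteq X_l$, with equality for $S=X_l$. So every block of layer $l$ has ratio exactly $r_l$, and the two sums agree. If a cover omits exactly the subset $S$ of $X_l$, its weight in that layer is at least
\[
m_u(|X_l|-|S|)+m_vr_l|S|\ \ge\ (m_u|X_l|)\land(m_v|Y_l|).
\]
The proposed cover attains this bound in every layer. It consists of $Y_l$ for the initial segment of indices with $m_vr_l\le m_u$, and of $X_l$ for the others. It is a cover because an edge from $X_l$ to $Y_{l'}$ has $l'\le l$.
\end{proof}

\begin{theorem}\label{thm:blocks}
Let $uv$ be an edge of any graph, and for $\alpha\in\{0,-1\}$ put
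\[
\tau_\alpha:=\sum_{\text{blocks }(X,Y)\text{ of }\Gamma_\alpha}\frac{|X|}{d_u}\land\frac{|Y|}{d_v}.
\]
Then
\begin{equation}\label{eq:formula}
W(u,v)=\Big(1-\frac{\triangle_{uv}}{d_u\lor d_v}\Big)\lor\big(2-m_u-m_v-\tau_0\big)\lor\big(3-(2+\triangle_{uv})(m_u+m_v)-\tau_{-1}\big).
\end{equation}
The three terms are $W_1$, $W_0$ and $W_{-1}$, so they also give every $\kappa_p$ and $\kappa_{LLY}$ through \eqref{eq:idle}. Moreover:
\begin{enumerate}
\item Each block consists of copies of vertices from a single component $R_k$.
\item The blocks depend only on $u$, $v$ and the subgraph induced by $R\cup\{u,v\}$, and not otherwise on $d_u$, $d_v$ or $p$.
\item After blocks of equal ratio are merged, each sum has fewer than $6(d_ud_v)^{1/3}$ terms.
\end{enumerate}
\end{theorem}
\begin{proof}
$\Gamma_1$ consists of $\triangle_{uv}$ disjoint edges, so \eqref{eq:formula} follows from lemmas \ref{lem:cover} and \ref{lem:blocks}.

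Suppose $g_\alpha(a,b)>0$. Then either $a=b\in\triangle(uv)$, or $a\sim b$, or $\rho(a,b)=2$ with $a,b\notin\triangle(uv)$. In the last case a common neighbour of $a$ and $b$ is neither $u$ nor $v$. In every case a shortest path from $a$ to $b$ closes a cycle of length at most $5$ through $uv$, and so lies in one $R_k$. This proves (i) and (ii).

Merging blocks of equal ratio gives the $L$ layers. Since $\sum|X_l|\le2d_u$ and $\sum|Y_l|\le2d_v$, at least $L/2$ layers have both $|X_l|\le8d_u/L$ and $|Y_l|\le8d_v/L$. Their sizes are distinct pairs of positive integers, so $L/2\le64d_ud_v/L^2$. This proves (iii).
\end{proof}

Equation \eqref{eq:potential} turns the lighter sides of the blocks into an optimal Lipschitz map. In a bipartite graph, $\Gamma_0$ is the subgraph induced by $R$ and $\Gamma_{-1}$ is two copies of it. At girth at least $5$, $\Gamma_0$ is empty and $\Gamma_{-1}$ joins the pairs at distance $2$. Formula \eqref{eq:formula} then becomes
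\begin{align}
W(u,v)&=1+2[1-m_u-m_v-\tau_0]_+&&\text{(bipartite)},\label{eq:bip}\\
W(u,v)&=1+[1-m_u-m_v]_++[1-m_u-m_v-\tau_{-1}]_+&&\text{(girth at least 5)}.\label{eq:girth}
\end{align}
These are the formulae of Bhattacharya and Mukherjee with blocks in place of components. Their sum equals ours exactly when no $R_k$ contains both a block with $m_u|X|>m_v|Y|$ and a block with $m_u|X|<m_v|Y|$. For example, Kelly's bipartite counterexample has degrees $3$ and $j+2$, with $j>4$, and a single component with blocks of sizes $(1,1)$ and $(1,j)$. Equation \eqref{eq:bip} gives $W=(5j-2)/(3j+6)$, so the lower bound found there is exact.

In a $D$-regular bipartite graph put $\delta:=1-2/D-\tau_0\ge-1/D$. Then $\kappa=-2[\delta]_+$ and $\kappa_{LLY}=-2\delta$. With \eqref{eq:idle} this gives
\[
\kappa\le\frac{\kappa_p}{1-p}\le\kappa_{LLY}\le\kappa+\frac2D\qquad(0\le p<1).
\]
The degree in theorem \ref{thm:main} can be made arbitrarily large. Hence corollary \ref{cor:approx}(i) holds equally for $\kappa_{LLY}$ and for each $\kappa_p/(1-p)$.

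We finish with graphs of girth $5$, and with a class in which the logarithmic bound on the width is sharp.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item For every $w\ge1$ and $\eps>0$ there are two edges in graphs of girth $5$ on which all expressions of width at most $w$ agree, one with $\kappa>-1$ and the other with $\kappa<-2+\eps$.
\item Fix $k\ge11$. The least width of an expression equal to $\kappa$ on all graphs of treewidth at most $k$ and order at most $N$ is $\Theta(\log N)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $H$ be a bigraph with $m$ vertices on each side. Form $J(H)$ by adding an edge $uv$, joining $u$ to the left side and $v$ to the right side, and attaching one pendant vertex to each of $u$ and $v$. Form $J'(H)$ by also subdividing each edge of $H$ once. These recipes have dimensions $1$ and $2$. The graph $J(H)$ is bipartite, and $J'(H)$ has girth $5$ if $H$ has an edge. By K\H{o}nig's theorem and equations \eqref{eq:bip} and \eqref{eq:girth}, the curvature of $uv$ is
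\[
-\frac{2(m-\nu(H))}{m+2}\quad\text{in }J(H),\qquad\qquad-\frac{2m-\nu(H)}{m+2}\quad\text{in }J'(H).
\]

(i) Use $J'(H_\beta^q)$ with $h=2w$. The expressions agree at $uv$ by lemmas \ref{lem:closure} and \ref{lem:patterns}(i). For $\beta=1$ the curvature is $-m/(m+2)$, where $m=n^q$. For $\beta=0$ it tends to $-2$ as $q\to\infty$, by lemma \ref{lem:amplify}.

(ii) For the lower bound use $J(H_\beta)$ with $h=w$. These graphs have at most $7^{w+1}$ vertices. They agree at $uv$ on all expressions of width at most $w$, and have different curvatures there. In $H_\beta$, the groups $\{y_*\}$, $\{x(s,\cdot)\}$ and $\{y(s,\cdot)\}$ are joined to one another in the shape of a tree, and two adjacent groups have at most $10$ vertices together. So $H_\beta$ has treewidth at most $9$, and $J(H_\beta)$ at most $11$.

For the upper bound, recall that a connected graph has treedepth at most $j\ge1$ if deleting some vertex leaves only components of treedepth at most $j-1$, where no nonempty graph has treedepth $0$. Repeated removal of balanced separators shows that every connected subgraph of one of our graphs has treedepth at most $j_0:=\lceil(k+1)(1+\log_2N)\rceil$.

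For a tuple $\mathbf x$ and a vertex $z$ outside it, let $C$ be the component of $G-\mathbf x$ containing $z$. Its type is its isomorphism class, with vertices coloured by their adjacencies to the entries of $\mathbf x$. We construct expressions $e_j(\mathbf x,z)$ of width at most $2j+2$ that return a code for the type if $C$ has treedepth at most $j$, and a failure value otherwise. Let $e_0$ always fail. For $y\in C$, consider the multiset of values $e_{j-1}((\mathbf x,y),z')$ over $z'\in C-y$. If it contains no failure, it determines the types of the components of $C-y$ with their multiplicities, since a type determines the size of its component. Together with the adjacencies of $y$ to $\mathbf x$, it then determines the type of $C$. Such a $y$ exists exactly when $C$ has treedepth at most $j$. Membership of $C$ has width $2$, so two uses of (E3) give $e_j$.

Finally, the multiset of values $e_{j_0}((u,v),z)$ over $z\ne u,v$ determines $(G,u,v)$ up to isomorphism. It therefore gives $\kappa(u,v)$ with width at most $2j_0+3$.
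\end{proof}

In $J(H_\beta)$ the set $R$ induces the single component $H_\beta$. Kelly's reduced programmes therefore admit no general solution by expressions even for components of maximum degree $8$ and treewidth at most $9$. For unrestricted graphs of order at most $N$, our arguments place the least width of an exact expression between $\Omega(\log N)$ and $O(N)$; we do not know its true order.

\end{document}
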